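# FIRST-ORDER PROXIMAL DISCRETIZATION OF HYPERBOLIC VARIATIONAL INEQUALITIES AND SCALAR CONSERVATION LAWS ON THE TORUS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the inclusion $\partial_t w+\sum_j B_j\partial_j w+\mathcal Q(w)\ni0$ on the $d$-dimensional torus. The coefficients $B_j$ are constant, bounded and symmetric, and $\mathcal Q$ is an arbitrary maximal monotone operator acting pointwise. Two-stage proximal steps of mean length $\pi h$ are coupled with Fourier collocation on a grid of width $h$. For $H^1$ initial data in the domain of $\mathcal Q$, the $L^2$ error is $O(h)$ uniformly in time.

Through Brenier's $L^2$ formulation, which adds one level variable, the method approximates entropy solutions of periodic scalar conservation laws with $L^1$ error $O(h)$. This holds in every dimension, for every Lipschitz flux and all bounded data of bounded variation. Kuznetsov's classical estimate for this class is $O(h^{1/2})$. For a $C^{1,1}$ flux and a finite time interval, accuracy $\varepsilon$ costs $O(\varepsilon^{-d-2}\log^3(1/\varepsilon))$ operations, against $O(\varepsilon^{-2d-2})$ for monotone schemes. Implicit variants with fixed difference stencils attain every order below one.

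*2020 Mathematics Subject Classification.* 47H05, 65K15, 65M15, 35L65.

*Key words and phrases.* Variational inequalities, proximal methods, $\epsilon$-enlargement, entropy solutions, error estimates.

## 1. INTRODUCTION

Let $H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The inner product and norm of $X=L^2(\mathbb T^d;H)$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$. We study the problem

$$
\text{(P)}\qquad \text{find } w:[0,\infty)\to X \text{ such that}\quad \partial_t w+\sum_{j=1}^dB_j\partial_jw+\mathcal Q(w)\ni0,\quad w(0)=w_0 .
$$

Here $B_j$ are bounded symmetric operators on $H$, and $\mathcal Q:H\to2^H$ is maximal monotone. If $\mathcal Q$ is the normality operator $\mathcal N_K$ of a closed convex set $K$, then (P) is a Friedrichs system with a convex constraint, as in dynamic perfect plasticity [13]. Waves with dry friction give another example. Brenier [4] discovered that every scalar conservation law

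$$
\partial_tu+\operatorname{div}F(u)=0 \tag{1.1}
$$

can also be written in the form (P); see [20], [24] for related kinetic formulations.

Solutions of (P) lose smoothness, and the general error estimates have order one half. The earlier work closest to ours falls into the following groups.

- *Discretization in time.* Proximal (implicit Euler) steps have order $1/2$ for general monotone operators [12]. Order one is known under additional structure, such as that of a subdifferential [1], [23], [25].
- *Linear problems.* Upwind finite volumes have order $1/2$ for $H^1$ data [30]. Stable schemes of formal order $p$ have order $p/(p+1)$ for data with one derivative [5], [14].
- *Conservation laws with $BV$ data.* Kuznetsov [19] proved the $L^1$ order $1/2$, which is sharp for monotone schemes [26], [27] and for dimensional splitting [28]. The estimates available for formally higher order methods are no better; see, for instance, [10].
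- *Conservation laws in one dimension.* Order one is known for front tracking [21], for special solutions [29], and, with convex flux, in a weaker norm [22].

For $d\ge2$, general flux and $BV$ data, we know of no numerical method with a proved $L^1$ order above $1/2$.

Our starting point is the analysis of Kaplan and Tichatschke [17] of proximal methods coupled with data approximation. They compare the iterates with approximants of a solution by means of a Lyapunov function. They also show that the operator may be replaced by its $\epsilon$-enlargements [8], provided the weighted sum of the $\epsilon$'s is finite. We apply the enlargement to the approximants instead of the iterates. Averages of the solution with suitable positive kernels satisfy the linear equations of the scheme exactly. They satisfy the discrete inclusion up to a small residual and an enlargement whose weighted sum telescopes.

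This leads to three results.

1. For (P), with $H^1$ data in the domain of $\mathcal Q$, a method with mesh width $h$ and mean time step $\pi h$ has $L^2$ error $O(h)$ for all times (Theorem 2).
2. For (1.1) on $\mathbb T^d$, with Lipschitz flux and bounded $BV$ data, the same method has $L^1$ error at most $Ch\,TV(u_0)$ for all times. Implicit finite difference variants have order $p/(p+1)$ on bounded time intervals, for any even $p$ (Theorem 3).
3. The method for (1.1) uses an additional level variable. For a $C^{1,1}$ flux and a finite time interval, order one survives the discretization of this variable and the inexact solution of the steps. The total work is $O(h^{-d-2}\log^3(1/h))$ (Theorem 4).

All three results use periodicity, a uniform grid, and coefficients that do not depend on $(t,x)$.

Section 2 describes the method and the assumptions. The basic estimate is proved in Section 3, and Section 4 derives rates for two choices of the parameters. Section 5 treats conservation laws. Appendix I constructs solutions of (P) for $H^1$ data, and Appendix II proves an arithmetic lemma on the step lengths.

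## 2. COUPLED PROXIMAL METHOD

We use the notion of solution introduced in [13] for $\mathcal Q=\mathcal N_K$.

**Assumption 1.**

(i) There is $q_0\in X$ with $q_0(y)\in\mathcal Q(w_0(y))$ for a.e. $y$.

(ii) $w\in C([0,\infty);X)$, $w(0)=w_0$, and for all $v\in D(\mathcal Q)$, $q\in\mathcal Q(v)$,

$$
\partial_t|w-v|^2+\sum_j\partial_j\langle B_j(w-v),w-v\rangle+2\langle q,w-v\rangle\le0 \tag{2.1}
$$

in the sense of distributions on $(0,\infty)\times\mathbb T^d$.

The regularity of $w$ is measured by

$$
\omega(\delta)=\delta\|q_0\|+\sup\{\|w(t,\cdot+z)-w(t')\|:\ t,t'\ge0,\ |t-t'|\le\delta,\ |z|\le\delta\}.
$$

Our estimates are trivial if $\omega$ is infinite, so we suppose it finite. Put $w(t)=w_0$ for $t<0$. Subdividing a segment gives $\omega(k\delta)\le k\omega(\delta)$ for $k\in\mathbb N$, and

$$
\|w(t,\cdot+z)-w(t')\|\le\Big(1+\frac{|t-t'|+|z|}{\delta}\Big)\omega(\delta)\qquad(t,t'\in\mathbb R,\ z\in\mathbb R^d). \tag{2.2}
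$$

Let $h=1/J$ with $J\ge3$ odd, and let $\Omega_h=h\mathbb Z^d/\mathbb Z^d$. Let $X_h\subset X$ consist of the functions that are constant on each cell $x+[-h/2,h/2)^d$, $x\in\Omega_h$. The grid values of $V\in X_h$ have a unique expansion

$$
V(x)=\sum_{\xi\in2\pi\mathbb Z^d,\ |\xi_j|<\pi/h}\widehat V(\xi)e^{i\xi\cdot x}.
$$

Given an odd function $\kappa:(-\pi,\pi)\to\mathbb R$, let $D_j$ multiply $\widehat V(\xi)$ by $i\kappa(h\xi_j)/h$. Thus $\kappa(\theta)=\theta$ gives Fourier collocation, and $\kappa(\theta)=\sin\theta$ gives the central difference. Put

$$
L_h=\sum_jB_jD_j,\qquad \mathcal A_h=L_h+\mathcal Q,
$$

where $\mathcal Q$ acts at each grid point. The operator $L_h$ is bounded and skew-symmetric, so $\mathcal A_h$ is maximal monotone on $X_h$.

Step $n$ is determined by an invertible real $s\times s$ matrix $a^n=(a_{ij})$, with inverse $(\alpha_{ij})$, and by weights $b^n=(b_i)$. We omit the index $n$ on entries and stages. Set $\tau_n=\sum_ib_i$ and $t_n=\sum_{k<n}\tau_k$.

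**Method.** Choose $W^0\in X_h$. Given $W^n$,

$$
(\mathrm P^n)\qquad\text{find }W_1,\dots,W_s\in X_h:\quad \sum_j\alpha_{ij}(W_j-W^n)+\mathcal A_h(W_i)\ni0,\quad i=1,\dots,s.
$$

Then put $Y_i=\sum_j\alpha_{ij}(W^n-W_j)$ and $W^{n+1}=W^n-\sum_ib_iY_i$.

For $s=1$, Problem $(\mathrm P^n)$ is a classical proximal step. In general we have the Runge–Kutta relations

$$
W_i=W^n-\sum_ja_{ij}Y_j,\qquad W^{n+1}=W^n-\sum_ib_iY_i, \tag{2.3}
$$

with $Y_i\in\mathcal A_h(W_i)$. For $z\in\mathbb C$ and $\mathbf 1=(1,\dots,1)^T$, define

$$
S_n(z)=(I+za^n)^{-1}\mathbf 1,\qquad R_n(z)=1-z\sum_ib_iS_{n,i}(z),\qquad P_n=\prod_{k<n}R_k .
$$

**Assumption 2.** There are $N\in\mathbb N$, $\delta\ge h$, $\beta\ge0$ and $C_0\ge1$ such that, for $0\le n<N$:

(i) $b_i>0$ and $b_ia_{ij}+b_ja_{ji}=b_ib_j$ for all $i,j$. Moreover, $\tau_n\le C_0h$ and $t_n\ge(n/C_0-C_0)h$.

(ii) $\|(a^n)^{-1}\|\le C_0/h$, and there are numbers $E_i\in(0,C_0]$, depending on $n$, with

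$$
\sum_{i,j}E_i\alpha_{ij}\xi_i\xi_j\ge\frac{\tau_n}{C_0h^2}|\xi|^2\qquad(\xi\in\mathbb R^s).
$$

(iii) For $|z|\le1/\delta$, the matrix $I+za^n$ is invertible and

$$
|e^{t_nz}P_n(z)S_{n,i}(z)|\le C_0,\qquad |e^{t_{n+1}z}P_{n+1}(z)|\le C_0 .
$$

(iv) $|\kappa(\theta)-\theta|\le\beta|\theta|$ for $|\theta|\le2h/\delta$, and $(\delta+Nh)\beta\le C_0\delta$.

We refer to these conditions as (2-i), (2-ii), and so on. None of them involves $\mathcal Q$ or $w$. Their roles are as follows.

- Multiply the $i$-th inclusion in $(\mathrm P^n)$ by $E_i$. By (2-ii), the resulting operator on $X_h^s$ is the sum of a continuous, strongly monotone affine operator and a maximal monotone one. Hence $(\mathrm P^n)$ has exactly one solution.
- The algebraic condition in (2-i) is Cooper's condition for conserving quadratic invariants [11]. Expanding the square shows that any vectors related by (2.3) satisfy
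$$
\|W^{n+1}\|^2=\|W^n\|^2-2\sum_ib_i(Y_i,W_i). \tag{2.4}
$$
Applied to differences, this shows that $W^n\mapsto W^{n+1}$ is nonexpansive.
- Conditions (2-iii) and (2-iv) determine the length scale $\delta$ that the scheme resolves during $N$ steps.

Unless stated otherwise, $C$ denotes constants depending only on $d$, $s$, $C_0$ and an upper bound for the norms of the $B_j$.

## 3. CONVERGENCE RESULTS

Throughout this section Assumptions 1 and 2 hold, and $\omega=\omega(\delta)$. We first choose a kernel of Jackson type that dominates all its derivatives.

**Lemma 1.** *There are a smooth even probability density $\psi>0$ on $\mathbb R$ and a constant $C_1\ge1$ such that $\widehat\psi$ is supported in $[-2,2]$ and*

$$
\psi(t)\le C(1+|t|)^{-4},\qquad|\psi^{(k)}(t)|\le C_1^k\psi(t)\quad(k\ge1).
$$

*Proof.* The entire function

$$
g(t)=\frac{t-\sin t}{t^3}=\frac14\int_{-1}^1(1-|\xi|)^2e^{it\xi}\,d\xi
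$$

is positive on $\mathbb R$ and comparable there to $(1+t^2)^{-1}$. Put $\psi=g^2/\int g^2$. Only the derivative bounds remain to be checked.

For complex $\zeta$ we have $|g(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}(1+|\zeta|^2)^{-1}$. Since $1+t^2\le2(1+|\zeta|^2)(1+|t+\zeta|^2)$, it follows that

$$
|\psi(t+\zeta)|\le Ce^{3|\zeta|}\psi(t)\qquad(t\in\mathbb R).
$$

Cauchy's estimate on the circle $|\zeta|=k$ gives $|\psi^{(k)}(t)|\le Ck!\,k^{-k}e^{3k}\psi(t)\le Ce^{3k}\psi(t)$. $\square$

The next lemma provides positive kernels on which the time discretization is exact.

**Lemma 2.** *There are smooth probability densities $\rho_n$ $(0\le n\le N)$ and $\rho_{n,i}$ $(0\le n<N)$ on $\mathbb R$ such that*

$$
\rho_{n,i}=\rho_n-\sum_ja_{ij}\rho_{n,j}',\qquad\rho_{n+1}=\rho_n-\sum_ib_i\rho_{n,i}'. \tag{3.1}
$$

*Each $\rho\in\{\rho_n,\rho_{n,i}\}$ satisfies*

$$
\rho(t)+\delta|\rho'(t)|\le\frac C\delta\Big(1+\frac{|t-t_n|}\delta\Big)^{-4}. \tag{3.2}
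$$

*Proof.* Put $\sigma=3C_0C_1\delta$ and $\psi_\sigma=\sigma^{-1}\psi(\cdot/\sigma)$. Let $m(z)=\sum_km_kz^k$ be one of the functions $e^{t_nz}P_n(z)$ or $e^{t_nz}P_n(z)S_{n,i}(z)$. Its coefficients are real, $m_0=1$, and $|m_k|\le C_0\delta^k$ by (2-iii). Define the corresponding kernel by

$$
\rho(t)=\sum_{k\ge0}m_k\psi_\sigma^{(k)}(t-t_n).
$$

By Lemma 1, the absolute values of the terms with $k\ge1$ sum to at most

$$
C_0\sum_{k\ge1}(3C_0)^{-k}\psi_\sigma(t-t_n)\le\tfrac12\psi_\sigma(t-t_n).
$$

Thus $\rho>0$ and $\int\rho=1$. The same estimate, applied also to the differentiated series, gives (3.2).

The support of $\widehat\psi_\sigma$ lies in $(-1/\delta,1/\delta)$. Therefore

$$
\widehat\rho_n(\xi)=P_n(i\xi)\widehat\psi_\sigma(\xi),\qquad\widehat\rho_{n,j}(\xi)=S_{n,j}(i\xi)\widehat\rho_n(\xi).
$$

Now (3.1) follows from the definitions of $S_n$ and $R_n$. $\square$

In space, put $\eta_0(z)=\prod_j\delta^{-1}\psi(z_j/\delta)$ and let $\eta$ be its periodization. It is a positive trigonometric polynomial whose frequencies satisfy $|\xi_j|\le2/\delta<\pi/h$. In particular,

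$$
h^d\sum_{x\in\Omega_h}\eta(x-y)=1\qquad(y\in\mathbb T^d). \tag{3.3}
$$

Let $\bar w(t)\in X_h$ have the grid values $(\eta*w(t))(x)$. The discrete Parseval identity gives $\|\bar w(t)\|=\|\eta*w(t)\|$.

Following the doubling of variables of Kruzhkov [18] and Kuznetsov [19], define for $V\in X_h$

$$
G(t,V)=h^d\sum_{x\in\Omega_h}\int_{\mathbb T^d}\eta(x-y)|w(t,y)-V(x)|^2dy .
$$

By (3.3),

$$
G(t,V)=\|V\|^2-2(V,\bar w(t))+\|w(t)\|^2=\|V-\bar w(t)\|^2+G(t,\bar w(t)). \tag{3.4}
$$

**Lemma 3.** *For all $t,t'\in\mathbb R$,*

$$
\|\bar w(t)-\bar w(t')\|\le\|w(t)-w(t')\|,\qquad G(t,\bar w(t))\le C\omega^2,\qquad\|\bar w(t)-w(t)\|\le C\omega. \tag{3.5}
$$

*If $Y\in\mathcal A_h(V)$, then, in the sense of distributions on $\mathbb R$,*

$$
\tfrac12\partial_tG(t,V)\le(Y,V-\bar w(t))+\frac{C\omega}\delta(\beta+1_{\{t<0\}})\big(\|V-\bar w(t)\|+\omega\big). \tag{3.6}
$$

*Proof.* The first bound in (3.5) follows from Parseval's identity and $\int\eta=1$. Next,

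$$
G(t,\bar w)=\|w\|^2-\|\eta*w\|^2=\tfrac12\iint\eta_0(z)\eta_0(z')\|w(t,\cdot-z)-w(t,\cdot-z')\|^2dz\,dz'.
$$

This is at most $C\omega^2$ by (2.2), because $\psi$ has a finite second moment.

If $y$ lies in the cell of $x$, then $\eta_0(x-y')\le C\eta_0(y-y')$, since $|\psi'|\le C_1\psi$ and $h\le\delta$. Jensen's inequality gives

$$
|\bar w(t,x)-w(t,y)|^2\le C\int_{\mathbb R^d}\eta_0(y-y')|w(t,y')-w(t,y)|^2dy'.
$$

Integration in $y$ and (2.2) complete the proof of (3.5).

Let $\ell(t)\in X_h$ have the grid values of $\sum_jB_j\partial_j(\eta*w(t))$. Since $\int\partial_j\eta_0=0$ and $|\partial_j\eta_0|\le C_1\eta_0/\delta$, we have $\|\partial_j\eta*w\|\le C\omega/\delta$. Parseval's identity and (2-iv) yield

$$
\|\ell-L_h\bar w\|\le C\beta\omega/\delta,\qquad\|L_h\bar w\|\le C\omega/\delta. \tag{3.7}
$$

The function $\ell$ is the image of $\bar w$ under the operator $L_h$ that corresponds to $\kappa(\theta)=\theta$. Hence $(\ell-L_h\bar w,\bar w)=0$ by skew-symmetry.

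Write $Y=L_hV+q$ with $q(x)\in\mathcal Q(V(x))$. For $t>0$, use (2.1) with the pair $V(x),q(x)$, test in $y$ with $h^d\eta(x-y)$, and sum over $x$. The flux term is

$$
h^d\sum_x\sum_j\int(\partial_j\eta)(x-y)\langle B_j(w(t,y)-V(x)),w(t,y)-V(x)\rangle\,dy .
$$

Its part quadratic in $w$ vanishes by differentiation of (3.3). Its part quadratic in $V$ vanishes because $\int\partial_j\eta=0$. The remaining part equals $-2(\ell,V)$. Therefore

$$
\tfrac12\partial_tG\le(\ell,V)+(q,V-\bar w)=(Y,V-\bar w)+(\ell-L_h\bar w,V-\bar w).
$$

With (3.7), this proves (3.6) on $(0,\infty)$.

For $t<0$ the function $G$ is constant. Average the inequality $\langle q(x)-q_0(y),V(x)-w_0(y)\rangle\ge0$ with the same weights. By the Cauchy–Schwarz inequality,

$$
(q,V-\bar w(0))\ge-\|q_0\|\,G(0,V)^{1/2}\ge-\frac\omega\delta\big(\|V-\bar w(0)\|+C\omega\big).
$$

Also $(L_hV,V-\bar w(0))=(L_h\bar w(0),V-\bar w(0))$. By (3.7), the right-hand side of (3.6) is thus nonnegative for $t<0$ if $C$ is large enough. Since $G$ is continuous at $t=0$, (3.6) holds on $\mathbb R$. $\square$

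We can now define the approximants of the solution:

$$
U^n=\int\rho_n\bar w\,dt,\qquad U_i=\int\rho_{n,i}\bar w\,dt,\qquad Z_i=\int\rho_{n,i}'\bar w\,dt .
$$

By (3.1), they satisfy the linear relations (2.3), with $Z_i$ in place of $Y_i$. Put

$$
\epsilon_i=\tfrac12\int\rho_{n,i}'(t)G(t,U_i)\,dt,\qquad v_n=\int\rho_n(t)G(t,U^n)\,dt,\qquad\mu_n=\beta+(1+t_n/\delta)^{-2}.
$$

**Lemma 4.** *We have*

$$
\|U^n-w(t_n)\|\le C\omega,\qquad0\le v_n\le C\omega^2,\qquad|\epsilon_i|\le C\omega^2/\delta, \tag{3.8}
$$

$$
2\sum_ib_i\epsilon_i=v_n-v_{n+1}. \tag{3.9}
$$

*Moreover, whenever $Y\in\mathcal A_h(V)$,*

$$
(Y-Z_i,V-U_i)\ge-\epsilon_i-\frac{C\omega}\delta\mu_n\big(\|V-U_i\|+\omega\big). \tag{3.10}
$$

*Proof.* Let $U$ be $U^n$ or one of the $U_i$. From (2.2), (3.2), (3.4) and (3.5),

$$
\|U-\bar w(t)\|\le C\omega\Big(1+\frac{|t-t_n|}\delta\Big),\qquad G(t,U)\le C\omega^2\Big(1+\frac{|t-t_n|}\delta\Big)^2. \tag{3.11}
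$$

Together with (3.2) and (3.5), this gives (3.8).

Since $\int\rho_{n,i}'=0$, formula (3.4) shows that $2\epsilon_i=\int\rho_{n,i}'\|w\|^2dt-2(Z_i,U_i)$. Apply (3.1) to the first term and (2.4) to the second:

$$
2\sum_ib_i\epsilon_i=\int(\rho_n-\rho_{n+1})\|w\|^2dt-\|U^n\|^2+\|U^{n+1}\|^2 .
$$

This is (3.9), because $v_n=\int\rho_n\|w\|^2dt-\|U^n\|^2$.

Finally, test (3.6) with $\rho_{n,i}\ge0$. A cut-off argument justifies this, since $G$ grows at most quadratically in $t$ and (3.2) holds. By (3.4), the left-hand side becomes

$$
-\tfrac12\int\rho_{n,i}'G(t,V)\,dt=-\epsilon_i+(Z_i,V-U_i).
$$

The first term on the right becomes $(Y,V-U_i)$. For the last term, use $\|V-\bar w(t)\|\le\|V-U_i\|+\|U_i-\bar w(t)\|$, the bound (3.11), and

$$
\int\rho_{n,i}(t)(\beta+1_{\{t<0\}})\Big(1+\frac{|t-t_n|}\delta\Big)dt\le C\mu_n .
$$

This proves (3.10). $\square$

**Remark 1.** Apart from the term with $\mu_n$, inequality (3.10) says that $Z_i$ belongs to the $\epsilon_i$-enlargement of $\mathcal A_h$ at $U_i$. That averages of points of a monotone graph lie in an enlargement is the transportation formula of [9]. The additional fact needed here is (3.9), which prevents these errors from accumulating.

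**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\max_{0\le n\le N}\|W^n-w(t_n)\|\le\|W^0-w_0\|+C\omega(\delta).
$$

*The constant depends only on $d$, $s$, $C_0$ and a bound for the $\|B_j\|$.*

*Proof.* Put $e^n=W^n-U^n$, $e_i=W_i-U_i$ and $r_n=(\sum_i\|e_i\|^2)^{1/2}$. Our Lyapunov function is

$$
\Gamma_n=\|e^n\|^2+v_n+\omega^2 .
$$

Apply (2.4) to the differences, and use (3.10) with $V=W_i$, $Y=Y_i$. By (3.9),

$$
\Gamma_{n+1}\le\Gamma_n+\frac{C\omega}\delta\mu_n\tau_n(r_n+\omega). \tag{3.12}
$$

To estimate $r_n$, note that $Y_i-Z_i=\sum_j\alpha_{ij}(e^n-e_j)$. Multiply (3.10) by $hE_i$ and sum over $i$. Put $\gamma_n=\tau_n/(C_0h)\le1$. Using (2-ii), (3.8), $\mu_n\le C$ and $h\le\delta$, we obtain

$$
\gamma_nr_n^2\le C(\|e^n\|+\omega)r_n+C\omega^2 .
$$

After multiplication by $\gamma_n$, this implies $\gamma_nr_n\le C(\|e^n\|+\omega)$. Hence $\tau_n(r_n+\omega)\le Ch\,\Gamma_n^{1/2}$, and (3.12) gives

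$$
\Gamma_{n+1}^{1/2}\le\Gamma_n^{1/2}+C\omega\frac h\delta\mu_n .
$$

By (2-i), $1+nh/\delta\le C(1+t_n/\delta)$. With (2-iv), this yields

$$
\sum_{n<N}\frac h\delta\mu_n\le\frac{Nh\beta}\delta+C\sum_{n\ge0}\frac h\delta\Big(1+\frac{nh}\delta\Big)^{-2}\le C .
$$

Therefore $\|e^n\|\le\Gamma_0^{1/2}+C\omega$. By (3.8), $\Gamma_0^{1/2}\le\|W^0-w_0\|+C\omega$ and $\|U^n-w(t_n)\|\le C\omega$. The assertion follows. $\square$

## 4. RATE OF CONVERGENCE

We now choose the parameters so that $\delta$ is small. Let $\varphi=(\sqrt5-1)/2$, let $\vartheta_n$ be the fractional part of $(n+1)\varphi$, and put

$$
c_n=2\sqrt{\vartheta_n(1-\vartheta_n)}\in(0,1].
$$

**Method A.** Take $\kappa(\theta)=\theta$, $s=2$, and

$$
a^n=h\begin{pmatrix}c_n&c_n-1\\c_n+1&c_n\end{pmatrix},\qquad b^n=2hc_n(1,1).
$$

The step length is $\tau_n=4hc_n$.

**Method B$_p$** ($p=2s$). Take the $s$-stage Gauss method with constant step $h$. For $D_j$ take the central difference of order $p$ on $p+1$ points.

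The steps of Method A are chosen so that their phase errors cancel to all orders. This is expressed by the following lemma, proved in Appendix II. Here $T_k(\cos\theta)=\cos k\theta$.

**Lemma 5.** *With an absolute constant $C$, for all $n\ge1$ and all odd $k\ge3$,*

$$
\Big|\sum_{l<n}c_l-\frac{\pi n}4\Big|\le C,\qquad\Big|\sum_{l<n}T_k(c_l)\Big|\le Ck^4,\qquad\sum_{l<n}c_l^{-2}\le3n(1+\log n).
$$

**Theorem 2.** *Let Assumption 1 hold.*

(i) *For Method A, $|t_n-\pi nh|\le Ch$ and*

$$
\sup_{n\ge0}\|W^n-w(t_n)\|\le\|W^0-w_0\|+C\omega(h).
$$

(ii) *For Method B$_p$ and $n\ge1$,*

$$
\|W^n-w(t_n)\|\le\|W^0-w_0\|+C\omega\big(h^{p/(p+1)}t_n^{1/(p+1)}\big).
$$

*The constants depend only on $d$, a bound for the $\|B_j\|$ and, in* (ii), *on $p$. If $W^0$ consists of the cell averages of $w_0$, the term $\|W^0-w_0\|$ can be omitted.*

*Proof.* (i) We verify Assumption 2 with $\delta=2h$, $\beta=0$ and an absolute constant $C_0$, for every $N$. Condition (2-iv) is trivial. Write $c=c_n$. Since $a_{ij}+a_{ji}=2hc$ for all $i,j$, the algebraic condition in (2-i) holds. The estimate for $t_n$ follows from Lemma 5, and this completes (2-i).

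We have

$$
(a^n)^{-1}=\frac1h\begin{pmatrix}c&1-c\\-1-c&c\end{pmatrix}.
$$

With $E_1=1+c$ and $E_2=1-c/2$,

$$
\sum_{i,j}E_i\alpha_{ij}\xi_i\xi_j=\frac ch\Big[(1+c)\Big(\xi_1^2-\frac{\xi_1\xi_2}2\Big)+\Big(1-\frac c2\Big)\xi_2^2\Big]\ge\frac c{4h}|\xi|^2. \tag{4.1}
$$

Here we used $|\xi_1\xi_2|/2\le\xi_1^2/2+\xi_2^2/8$. This proves (2-ii).

With $\zeta=hz$, direct calculation gives

$$
S_n(z)=\frac{(1+\zeta,\ 1-\zeta)^T}{1+2c\zeta+\zeta^2},\qquad R_n(z)=\frac{1-2c\zeta+\zeta^2}{1+2c\zeta+\zeta^2}.
$$

If $c=\cos\theta$, then $1\pm2c\zeta+\zeta^2=(1\pm\zeta e^{i\theta})(1\pm\zeta e^{-i\theta})$. For $|\zeta|\le1/2$ the determinant $1+2c\zeta+\zeta^2$ of $I+za^n$ therefore has modulus at least $1/4$, and

$$
\log R_n(z)=-4\sum_{k\text{ odd}}T_k(c_n)\frac{\zeta^k}k .
$$

The term with $k=1$ equals $-\tau_nz$. Consequently,

$$
e^{t_nz}P_n(z)=\exp\Big(-4\sum_{k\ge3,\ k\text{ odd}}\frac{\zeta^k}k\sum_{l<n}T_k(c_l)\Big).
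$$

By Lemma 5, the exponent has modulus at most $C\sum_k2^{-k}k^3$. This proves (2-iii). Theorem 1 and $\omega(2h)\le2\omega(h)$ give (i).

(ii) Gauss methods have positive weights and satisfy the algebraic condition in (2-i). Their matrices are invertible and admit the positive diagonal weights required in (2-ii). Their stability functions approximate the exponential to order $p=2s$. For these facts see [15, Sections IV.5, IV.12 and IV.14].

Thus there is $r\in(0,1]$, depending only on $p$, such that for $|hz|\le r$ the matrix $I+za^n$ is invertible, $S_n(z)$ is bounded, and

$$
|\log(e^{hz}R_n(z))|\le C|hz|^{p+1}.
$$

Hence (2-iii) holds with $\delta=r^{-1}hN^{1/(p+1)}$. Since $|\kappa(\theta)-\theta|\le C|\theta|^{p+1}$, we may take $\beta=C(h/\delta)^p$. Then $\beta\le C$ and $Nh\beta/\delta\le C$, which is (2-iv). Apply Theorem 1 with $N=n$.

Finally, for cell averages Jensen's inequality gives

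$$
\|W^0-w_0\|^2\le h^{-d}\int_{[-h,h]^d}\|w_0(\cdot+z)-w_0\|^2dz\le C\omega(h)^2 .\qquad\square
$$

**Remark 2.** Let $w_0\in H^1(\mathbb T^d;H)$ satisfy (1-i). Appendix I provides a solution with $\omega(\delta)\le C\delta(\|\nabla w_0\|+\|q_0\|)$. Method A, started from cell averages, then satisfies

$$
\sup_{n\ge0}\|W^n-w(t_n)\|\le Ch\,(\|\nabla w_0\|+\|q_0\|).
$$

No approximation by elements of $X_h$ has a higher order, already for a smooth nonconstant $w_0$. Theorem 2(i) also shows that there is at most one solution with $\omega(\delta)\to0$ as $\delta\to0$.

## 5. APPLICATION TO SCALAR CONSERVATION LAWS

Let $F:[0,1]\to\mathbb R^d$ be Lipschitz, and let $u_0\in BV(\mathbb T^d)$ take values in $[0,1]$. Any bounded range reduces to this one by an affine change of the unknown.

We use the following standard facts [18], [16, Chapter 4]. Equation (1.1) has a unique entropy solution $u\in C([0,\infty);L^1(\mathbb T^d))$ with $u(0)=u_0$ and $0\le u\le1$. For every smooth convex $\Phi$ it satisfies

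$$
\partial_t\Phi(u)+\operatorname{div}\int_0^u\Phi'(\lambda)F'(\lambda)\,d\lambda\le0, \tag{5.1}
$$

and, with $C$ depending only on $d$,

$$
\|u(t,\cdot+z)-u(t')\|_{L^1}\le C\big(|z|+\|F'\|_\infty|t-t'|\big)TV(u_0). \tag{5.2}
$$

Take $H=L^2(0,1)$, with level variable $\lambda$. Let $B_j$ be multiplication by $F_j'(\lambda)$. Let $K\subset H$ be the closed convex cone of nonincreasing functions, and let $\mathcal Q=\mathcal N_K$. Define

$$
w(t,y)(\lambda)=1_{\{\lambda<u(t,y)\}}.
$$

The next lemma is the part of Brenier's formulation [4] that we need. We include its proof.

**Lemma 6.** *The function $w$ satisfies Assumption 1 with $q_0=0$, and $\omega(\delta)^2\le C\delta\,TV(u_0)$.*

*Proof.* The values of $w$ belong to $K$, so (1-i) holds with $q_0=0$. The identity

$$
\|w(t,\cdot+z)-w(t')\|^2=\|u(t,\cdot+z)-u(t')\|_{L^1}
$$

and (5.2) give continuity and the bound for $\omega$.

For $v\in K$ put $\Phi(r)=\int_0^r(1-2v(\lambda))\,d\lambda$. This function is convex, and

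$$
|w-v|^2=\Phi(u)+|v|^2,\qquad\langle B_j(w-v),w-v\rangle=\int_0^u\Phi'F_j'\,d\lambda+\langle B_jv,v\rangle .
$$

Inequality (5.1) extends to this $\Phi$ by approximating $v$ in $L^1(0,1)$ with smooth nonincreasing functions. For $q\in\mathcal N_K(v)$ we also have $\langle q,w-v\rangle\le0$. This proves (2.1). $\square$

We recover the scalar unknown from $W^n$ by a threshold:

$$
u_h^n(y)=\operatorname{meas}\{\lambda\in(0,1):\ W^n(y)(\lambda)>1/2\}. \tag{5.3}
$$

This function is constant on each cell and takes values in $[0,1]$.

**Theorem 3.** *Let $d\ge1$, let $F$ be Lipschitz, and let $u_0\in BV(\mathbb T^d)$ with $0\le u_0\le1$. Let $W^0$ consist of the cell averages of $w_0$. Then Method A satisfies*

$$
\sup_{n\ge0}\|u_h^n-u(t_n)\|_{L^1}\le C\,h\,TV(u_0),
$$

*and Method B$_p$ satisfies*

$$
\|u_h^n-u(t_n)\|_{L^1}\le C\,h^{p/(p+1)}\,t_n^{1/(p+1)}\,TV(u_0)\qquad(n\ge1).
$$

*The constants depend only on $d$, a bound for $\|F'\|_\infty$ and, in the second case, on $p$.*

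*Proof.* On the symmetric difference of the set in (5.3) and the interval $(0,u(t_n,y))$, the functions $W^n(y)$ and $w(t_n,y)$ differ by at least $1/2$. Hence

$$
\|u_h^n-u(t_n)\|_{L^1}\le4\|W^n-w(t_n)\|^2. \tag{5.4}
$$

Apply Theorem 2 and Lemma 6. $\square$

It remains to discretize $\lambda$ and to solve the Problems $(\mathrm P^n)$. We count arithmetic operations on real numbers. The input consists of the values $F(kh)$, $0\le k\le J$, and the averages of $1_{\{\lambda<u_0(y)\}}$ over the cubes of side $h$ in $\mathbb T^d\times(0,1)$.

**Theorem 4.** *Let $F'$ be Lipschitz, let $u_0$ be as in Theorem 3, and let $T>0$. An inexact, finite-dimensional version of Method A computes functions $u_h^n$, constant on the cells, with*

$$
\|u_h^n-u(t)\|_{L^1}\le Ch\qquad\big(t\in[t_n,t_{n+1}]\cap[0,T]\big),
$$

*in at most $Ch^{-d-2}\log^3(1/h)$ operations. Here $C$ depends only on $d$, $T$ and bounds for $\|F'\|_\infty$, $\operatorname{Lip}(F')$ and $TV(u_0)$.*

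*Proof.* In this proof $C$ has the dependence just stated.

*Approximation of the flux.* Let $\tilde F$ be the piecewise affine interpolant of $F$ at the points $kh$. Let $\tilde u$ be the entropy solution with flux $\tilde F$ and data $u_0$. The stability estimate with respect to the flux [21], [3], [16, Chapter 4] reads

$$
\|\tilde u(t)-u(t)\|_{L^1}\le C_d\,t\,\|\tilde F'-F'\|_\infty TV(u_0). \tag{5.5}
$$

Its periodic version follows from the one on $\mathbb R^d$ by finite speed of propagation. For $t\le T+4h$, the right-hand side is at most $Ch$. We apply Method A with the flux $\tilde F$, noting that $\|\tilde F'\|_\infty\le\|F'\|_\infty$.

*Reduction to finite dimension.* Let $H_h\subset H$ be the $J$-dimensional space of functions constant on each interval $(kh,(k+1)h)$. Multiplication by $\tilde F_j'$ preserves $H_h$. So does the metric projection onto $K$: averaging over these intervals preserves $K$ and does not increase the distance to an element of $H_h$.

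Let $W^0$ consist of the given cube averages. Averaging $w_0(y)$ in $\lambda$ changes it on at most one interval. Together with the bound for cell averages in Theorem 2, this gives

$$
\|W^0-w_0\|\le C\omega(h)+h^{1/2}\le Ch^{1/2}.
$$

Put $\tilde w=1_{\{\lambda<\tilde u\}}$. By Theorem 2(i), the exact iterates satisfy $\|W^n-\tilde w(t_n)\|\le Ch^{1/2}$.

*Inexact steps.* To reach $T$ we need $N\le C/h$ steps. Starting from $\tilde W^0=W^0$, we compute $\tilde W^{n+1}$ within distance $h^2$ of the exact step from $\tilde W^n$. The exact step is nonexpansive and fixes $0$. Hence

$$
\|\tilde W^n-W^n\|\le Nh^2\le Ch,\qquad\|\tilde W^n\|\le C .
$$

Define $u_h^n$ from $\tilde W^n$ by (5.3). The error bound follows from (5.4) for $\tilde u$, (5.5), (5.2) and $\tau_n\le4h$.

*Cost.* Let $\mathbf K\subset X_h^2$ be the set of pairs with values in $K$. Problem $(\mathrm P^n)$ is the variational inequality on $\mathbf K$ for the affine operator

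$$
\mathcal F(\mathbf V)_i=hE_i\Big(\sum_j\alpha_{ij}(V_j-\tilde W^n)+L_hV_i\Big).
$$

By (4.1), it is strongly monotone with modulus $c_n/4$. Since $h\|L_h\|\le C$, it has a Lipschitz constant $\Lambda\in[1,C]$ independent of $n$ and $h$. Thus

$$
\mathbf V\mapsto\operatorname{proj}_{\mathbf K}\Big(\mathbf V-\frac{c_n}{4\Lambda^2}\mathcal F(\mathbf V)\Big)
$$

is a contraction with factor $(1-c_n^2/(16\Lambda^2))^{1/2}$. Start it from $0$; all its iterates then have values in $H_h$.

Since $0\in\mathbf K$, the fixed point has norm at most $4\|\mathcal F(0)\|/c_n\le C/c_n$. By Lemma 5 this is at most $C/h$. The next iterate depends on the stages with a Lipschitz constant at most $C$. Therefore $Cc_n^{-2}\log(1/h)$ inner iterations give the accuracy $h^2$. By Lemma 5, their total number is at most $Ch^{-1}\log^2(1/h)$.

In one inner iteration, $L_h$ is applied by fast Fourier transforms in $O(J^{d+1}\log J)$ operations. The projection consists of $2J^d$ monotone regressions of length $J$. Each takes $O(J)$ operations with the pool-adjacent-violators algorithm [2]. This gives the stated bound. $\square$

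**Remark 3.** To guarantee accuracy $\varepsilon$ on this class of data, a standard monotone scheme needs $h$ of order $\varepsilon^2$, and hence about $\varepsilon^{-2d-2}$ operations. Theorem 4 lowers the exponent to $d+2$, up to logarithms, with the cost of the level variable included. We do not claim that $d+2$ is optimal, nor an advantage over front tracking when $d=1$.

## 6. APPENDIX I

Let $w_0\in H^1(\mathbb T^d;H)$ satisfy (1-i). We construct the solution used in Remark 2 by the standard Yosida approximation.

The operator $L=\sum_jB_j\partial_j$, defined by Fourier series on its maximal domain, is skew-adjoint on $X$. The Yosida approximation $\mathcal Q_\nu$, $\nu>0$, is monotone and Lipschitz. It satisfies $\mathcal Q_\nu(v)\in\mathcal Q(v-\nu\mathcal Q_\nu(v))$ and $\|\mathcal Q_\nu(w_0)\|\le\|q_0\|$. By [6, Theorem 3.1], the problem

$$
w_\nu'+Lw_\nu+\mathcal Q_\nu(w_\nu)=0,\qquad w_\nu(0)=w_0,
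$$

has a Lipschitz solution with $\|w_\nu'\|\le\|Lw_0\|+\|q_0\|$. Its solution map is nonexpansive and commutes with translations, so

$$
\|w_\nu(t,\cdot+z)-w_\nu(t)\|\le|z|\,\|\nabla w_0\| .
$$

Thus $w_\nu(t)\in H^1$. The equation gives $\|\mathcal Q_\nu(w_\nu)\|\le M$, where $M=C(\|\nabla w_0\|+\|q_0\|)$.

By monotonicity of $\mathcal Q$,

$$
\big(\mathcal Q_\nu(w_\nu)-\mathcal Q_{\nu'}(w_{\nu'}),\,w_\nu-w_{\nu'}\big)\ge-2(\nu+\nu')M^2 .
$$

Hence $\|w_\nu(t)-w_{\nu'}(t)\|^2\le4(\nu+\nu')M^2t$. As $\nu\to0$, the functions $w_\nu$ converge in $X$, locally uniformly in time, to a function $w$. The bounds above give $\omega(\delta)\le C\delta(\|\nabla w_0\|+\|q_0\|)$.

For $q\in\mathcal Q(v)$ we have, pointwise,

$$
\langle\mathcal Q_\nu(w_\nu)-q,w_\nu-v\rangle\ge\nu\langle\mathcal Q_\nu(w_\nu)-q,\mathcal Q_\nu(w_\nu)\rangle\ge-\nu|q|^2/4 .
$$

Multiplying the equation by $2(w_\nu-v)$ shows that $w_\nu$ satisfies (2.1) with right-hand side $\nu|q|^2/2$. Passing to the limit proves (1-ii).

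## 7. APPENDIX II

We prove Lemma 5 by the usual Fourier argument for sums over an irrational rotation; cf. [7]. Let $\operatorname{d}(x)$ be the distance from $x$ to $\mathbb Z$.

Let $l\ge1$, let $m$ be the integer nearest to $l\varphi$, and put $\varphi'=\varphi-\sqrt5$. Then

$$
(m-l\varphi)(m-l\varphi')=m^2+ml-l^2
$$

is a nonzero integer, and $|m-l\varphi'|\le\sqrt5\,l+1/2<3l$. Thus $\operatorname{d}(l\varphi)\ge1/(3l)$. The points $0,\varphi,\dots,n\varphi$ are therefore at least $1/(3n)$ apart modulo one. Counting them on either side of $0$ gives

$$
\sum_{l=1}^n\frac1{\operatorname{d}(l\varphi)}\le2\sum_{j=1}^n\frac{3n}j\le6n(1+\log n). \tag{7.1}
$$

Since $c_l^2\ge2\operatorname{d}((l+1)\varphi)$, this proves the third assertion.

For odd $k$, put $g_k(x)=T_k(2\sqrt{x(1-x)})$ on $[0,1]$. This function is absolutely continuous and vanishes at both endpoints. The substitution $x=(1+\sin\theta)/2$ gives

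$$
\widehat g_k(0)=\frac12\int_{-\pi/2}^{\pi/2}\cos k\theta\,\cos\theta\,d\theta=\begin{cases}\pi/4,&k=1,\\0,&k\ge3.\end{cases}
$$

Markov's inequalities $|T_k'|\le k^2$ and $|T_k''|\le k^4$ on $[-1,1]$ imply

$$
|g_k'(x)|\le Ck^2\operatorname{d}(x)^{-1/2},\qquad|g_k''(x)|\le Ck^4\operatorname{d}(x)^{-3/2}.
$$

For $l\ne0$ write $\widehat g_k(l)=(2\pi il)^{-1}\int_0^1g_k'(x)e^{-2\pi ilx}dx$. The part of the integral where $\operatorname{d}(x)\le1/(4|l|)$ is at most $Ck^2|l|^{-1/2}$ in modulus. On the remaining interval, one more integration by parts gives the bound $Ck^4|l|^{-1/2}$. Hence

$$
|\widehat g_k(l)|\le Ck^4|l|^{-3/2},
$$

and the Fourier series converges absolutely. Summing geometric progressions, we get

$$
\Big|\sum_{j<n}g_k(\vartheta_j)-n\widehat g_k(0)\Big|\le\sum_{l\ne0}\frac{|\widehat g_k(l)|}{2\operatorname{d}(l\varphi)}\le Ck^4\sum_{r\ge0}2^{-3r/2}\,2^r(1+r)\le Ck^4 .
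$$

The second inequality uses (7.1) on the blocks $2^r\le|l|<2^{r+1}$. Since $g_k(\vartheta_j)=T_k(c_j)$, the first two assertions follow. $\square$

## REFERENCES

[1] J. Bastien and M. Schatzman, *Numerical precision for differential inclusions with uniqueness*, M2AN Math. Model. Numer. Anal. **36** (2002), 427–460.

[2] M. J. Best and N. Chakravarti, *Active set algorithms for isotonic regression; a unifying framework*, Math. Programming **47** (1990), 425–439.

[3] F. Bouchut and B. Perthame, *Kružkov's estimates for scalar conservation laws revisited*, Trans. Amer. Math. Soc. **350** (1998), 2847–2870.

[4] Y. Brenier, *$L^2$ formulation of multidimensional scalar conservation laws*, Arch. Ration. Mech. Anal. **193** (2009), 1–19.

[5] P. Brenner, V. Thomée and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Math. 434, Springer, 1975.

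[6] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[7] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[8] R. S. Burachik, A. N. Iusem and B. F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal. **5** (1997), 159–180.

[9] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *$\epsilon$-enlargements of maximal monotone operators: theory and applications*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 25–43.

[10] B. Cockburn and P.-A. Gremaud, *Error estimates for finite element methods for scalar conservation laws*, SIAM J. Numer. Anal. **33** (1996), 522–554.

[11] G. J. Cooper, *Stability of Runge–Kutta methods for trajectory problems*, IMA J. Numer. Anal. **7** (1987), 1–13.

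[12] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971), 265–298.

[13] B. Després, F. Lagoutière and N. Seguin, *Weak solutions to Friedrichs systems with convex constraints*, Nonlinearity **24** (2011), 3055–3081.

[14] A. Gomilko and Yu. Tomilov, *Rational approximation of operator semigroups via the $\mathcal B$-calculus*, arXiv:2403.14411.

[15] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.

[16] H. Holden and N. H. Risebro, *Front Tracking for Hyperbolic Conservation Laws*, 2nd ed., Springer, 2015.

[17] A. Kaplan and R. Tichatschke, *A general view on proximal point methods to variational inequalities in Hilbert spaces – iterative regularization and approximation*, J. Nonlinear Convex Anal. **2** (2001), 305–332.

[18] S. N. Kruzhkov, *First order quasilinear equations in several independent variables*, Math. USSR Sb. **10** (1970), 217–243.

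[19] N. N. Kuznetsov, *Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation*, USSR Comput. Math. Math. Phys. **16** (1976), no. 6, 105–119.

[20] P.-L. Lions, B. Perthame and E. Tadmor, *A kinetic formulation of multidimensional scalar conservation laws and related equations*, J. Amer. Math. Soc. **7** (1994), 169–191.

[21] B. J. Lucier, *A moving mesh numerical method for hyperbolic conservation laws*, Math. Comp. **46** (1986), 59–69.

[22] H. Nessyahu and E. Tadmor, *The convergence rate of approximate solutions for nonlinear scalar conservation laws*, SIAM J. Numer. Anal. **29** (1992), 1505–1519.

[23] R. H. Nochetto, G. Savaré and C. Verdi, *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math. **53** (2000), 525–589.

[24] M. Perepelitsa, *A note on strong solutions to the variational kinetic equation for scalar conservation laws*, J. Hyperbolic Differ. Equ. **11** (2014), 621–632.

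[25] J. Rulla, *Error analysis for implicit approximations to solutions to Cauchy problems*, SIAM J. Numer. Anal. **33** (1996), 68–87.

[26] F. Şabac, *The optimal convergence rate of monotone finite difference methods for hyperbolic conservation laws*, SIAM J. Numer. Anal. **34** (1997), 2306–2318.

[27] T. Tang and Z.-H. Teng, *The sharpness of Kuznetsov's $O(\sqrt{\Delta x})$ $L^1$-error estimate for monotone difference schemes*, Math. Comp. **64** (1995), 581–589.

[28] Z.-H. Teng, *On the accuracy of fractional step methods for conservation laws in two dimensions*, SIAM J. Numer. Anal. **31** (1994), 43–63.

[29] Z.-H. Teng and P. Zhang, *Optimal $L^1$-rate of convergence for the viscosity method and monotone scheme to piecewise constant solutions with shocks*, SIAM J. Numer. Anal. **34** (1997), 959–978.

[30] J.-P. Vila and P. Villedieu, *Convergence of an explicit finite volume scheme for first order symmetric systems*, Numer. Math. **94** (2003), 573–602.
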